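# Greedy Scenario Reduction in Stochastic Programming

Claude

*Autonomous unpublished manuscript*

## Sharp Bounds for Forward Selection with Metric Costs

**Abstract.** Forward selection and backward reduction are the standard heuristics for approximating a discrete probability distribution by a few of its own scenarios. Neither has a bounded approximation ratio. We ask how many additional scenarios make up for this. If the transportation cost is a metric, forward selection with $O(M\log\log M+M\log(1/\varepsilon))$ scenarios comes within a factor $1+\varepsilon$ of the best reduction to $M$ scenarios, whatever the number, positions and probabilities of the original scenarios. In a normed space of dimension $s$, the factor $\log\log M$ may be replaced by $\log(2+\min\{s,\log M\})$. This factor has the optimal order in Euclidean space: with a sufficiently small multiple of it, the ratio is unbounded. Backward reduction has no such guarantee in general metric spaces. Keeping $m$ of $N$ scenarios, it can be worse than the best single scenario by a factor of order $(N/m)^{0.41}$. For simultaneous backward reduction we obtain a factor of order $\log(N/m)$, which closes a gap left by Chrobak, Kenyon and Young.

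**Key words.** Stochastic programming – scenario reduction – Kantorovich metric – forward selection – backward reduction – $k$-median problem

## 1. Introduction

The effort needed to solve a stochastic program

$$\min_{x\in X}\int_\Omega f(\omega,x)\,P(d\omega)$$

grows with the number of scenarios of $P$. One therefore replaces $P$ by a measure carried by a small subset $S$ of its scenarios. Dupačová, Gröwe-Kuska and Römisch [3] showed that, for convex programs, the effect on optimal values and solutions is controlled by a Kantorovich functional. Its cost function $c$ reflects the continuity of $f$ in $\omega$. They also showed that the least value of this functional over all measures on $S$ is

$$D(S):=\int_\Omega c(\omega,S)\,P(d\omega),\qquad c(\omega,S):=\min_{u\in S}c(\omega,u).$$

Thus the best reduction to $M$ scenarios has the error $D_M^*:=\min\{D(S):\#S\le M\}$.

Computing $D_M^*$ is the $k$-median problem, and two heuristics are proposed for it in [3]. *Forward selection* repeatedly adds the most useful scenario and produces sets $S_1\subset S_2\subset\cdots$. *Backward reduction* repeatedly merges scenarios into their nearest neighbours. A third method, *simultaneous backward reduction*, is due to Heitsch and Römisch [5]. These methods are in wide use. In the experiments of [3], forward selection was usually the more accurate when few scenarios were kept.

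The known worst-case results point the other way. Forward selection has an unbounded approximation ratio [2,11]. Simultaneous backward reduction, also called reverse greedy, has ratio $O(\log N)$ on $N$ equiprobable points of a metric space. This was proved by Chrobak, Kenyon and Young [2], who gave a lower bound of order $\log N/\log\log N$ and left the gap open.

In scenario reduction, however, the cardinality is a computing budget and can be relaxed. It is then natural to ask how large $m$ must be for $D(S_m)$ to be comparable with $D_M^*$. The classical analysis of greedy algorithms [10] gives $D(S_m)\le(1+\varepsilon)D_M^*$ as soon as

$$m\ge 1+M\ln\frac{D(S_1)}{\varepsilon D_M^*}.$$

The quotient $D(S_1)/D_M^*$ cannot be bounded in terms of $M$ and $N$. The bounds of Hsu and Telgarsky [7] depend in the same way on the quality of an initial solution. Luschgy and Pagès [8] showed, under moment assumptions, that greedy quantization in $\mathbb R^s$ converges at the optimal rate, with constants depending on the measure. Other algorithms attain constant ratios with $M$ or $O(M)$ points [1,9,11]. For forward selection itself we know of no earlier bound on $m$ in terms of $M$ and $\varepsilon$ alone.

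We show that such a bound exists for every metric $c$, and we determine its order for fixed $\varepsilon$. Put

$$\ell(M,s):=\log_2\bigl(2+\min\{s,\log_2M\}\bigr).$$

For each fixed $A>1$, the least $m$ that guarantees $D(S_m)\le A\,D_M^*$ for all discrete measures on Euclidean $\mathbb R^s$ is

$$\Theta\bigl(M\,\ell(M,s)\bigr).$$

Over all metric spaces it is $\Theta(M\log\log M)$. Since forward selection does not know $M$, a single run has this guarantee for all $M$ at once.

Section 2 recalls the algorithms. In Section 3 we prove the upper bound for forward selection. Section 4 contains the matching lower bound, and an example showing that the upper bound fails for squared distances. In Section 5 we show that neither backward method has a guarantee of this kind, and that the worst-case ratio of reverse greedy is $\Theta(\log N)$. All results concern worst-case orders of growth. The constant in the upper bound is large and has not been optimized.

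## 2. On reduction algorithms and probability metrics

Let $\Omega$ consist of $N$ scenarios, each of positive probability. Except in Remark 1 and Example 1, $c$ is a metric on $\Omega$. We write $c(G,S)$ for the least distance between two sets and $\mathbb B(v,\sigma)$ for a closed ball.

The *doubling dimension* of $(\Omega,c)$ is the least $d\ge0$ such that every subset can be split into at most $2^d$ parts of at most half its diameter. In a normed space of dimension $s$, comparison of volumes gives $d\le s\log_29$.

*Remark 1.* (Fortet-Mourier metrics)
The Fortet-Mourier costs in [3] need not satisfy the triangle inequality. But the Fortet-Mourier distance is the Kantorovich distance for the *reduced cost*, obtained by minimizing sums of $c$ along chains, and the reduced cost is a metric (see [6]). Theorem 1 below therefore applies to Fortet-Mourier distances when forward selection is run with the reduced cost, as in [6].

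**Algorithm 1.** (forward selection [3])
Set $S_0=\emptyset$ and $S_t=S_{t-1}\cup\{u_t\}$, where $u_t\notin S_{t-1}$ minimizes $D(S_{t-1}\cup\{u\})$. For $t>N$ set $S_t=\Omega$.

**Algorithm 2.** (backward reduction [3])
The *key* of a remaining scenario is its current probability times its distance to the nearest other remaining scenario. Choose a block consisting of the $k\ge1$ scenarios with the smallest keys, such that each of them has a nearest neighbour outside the block and at least $m$ scenarios are left. Delete the block, moving each probability to such a neighbour. Repeat until a set $S$ of $m$ scenarios remains. The final weights are chosen optimally, so the error is $D(S)$.

The choice $k=1$ is always admissible and gives backward reduction of single scenarios.

**Algorithm 3.** (simultaneous backward reduction [5])
Start from $S=\Omega$. While $\#S>m$, delete a scenario $u\in S$ that minimizes $D(S\setminus\{u\})$.

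All our results hold for every way of breaking ties. For nonempty $S$, the *gain* of a scenario $u$ is

$$\gamma(u\,|\,S):=D(S)-D(S\cup\{u\})=\int\bigl(c(\omega,S)-c(\omega,u)\bigr)_+\,dP .$$

Step $t\ge2$ of forward selection has the gain $g_t:=D(S_{t-1})-D(S_t)=\max_u\gamma(u\,|\,S_{t-1})$. The following facts are classical (cf. [10]).

**Lemma 1.** *The sequence $(g_t)$ is nonincreasing, and $D(S_{t-1})-D_M^*\le Mg_t$ for all $t\ge2$.*

*Proof.* Gains do not increase when $S$ grows. If $O$ attains $D_M^*$, then

$$c(\omega,S)-c(\omega,O)\le\sum_{o\in O}\bigl(c(\omega,S)-c(\omega,o)\bigr)_+ .$$

Integrate this with $S=S_{t-1}$. □

## 3. Forward selection

**Theorem 1.** *(upper bound)*
*There is an absolute constant $C$ with the following property. Let $c$ be a metric of doubling dimension $d$, let $M\ge1$ and $0<\varepsilon\le1$. Then forward selection satisfies*

$$D(S_m)\le(1+\varepsilon)D_M^*\qquad\text{for all}\quad m\ge M\bigl(C\,\ell(M,d)+\ln(1/\varepsilon)\bigr).$$

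The idea of the proof is as follows. Up to a constant factor and $O(M)$ further steps, it suffices to count steps that approach a tight, isolated group of optimal scenarios. Such a step can miss the group only if distant scenarios benefit from the miss. The total benefit available is limited. As a result, for all but $O(M)$ of these steps the distance to the group shrinks superlinearly, and this produces the iterated logarithm.

We may assume $M<N$, so that $D^*:=D_M^*>0$. Constants in $O(\cdot)$ are absolute.

**Phases.** For $k\ge1$ put $\lambda_k:=2^kD^*/M$. *Phase $k$* consists of the steps $t\ge2$ with $\lambda_k/2<g_t\le\lambda_k$. These steps are consecutive, and $n_k$ denotes their number. Only nonempty phases are considered. Let $R_k$ be the set selected before phase $k$ begins, and put $r_k(\omega):=c(\omega,R_k)$. By Lemma 1 and the definition of $\lambda_k$,

$$\gamma(u\,|\,R_k)\le\lambda_k\ \ (u\in\Omega),\qquad D(R_k)\le2M\lambda_k,\qquad\sum_k\frac{D^*}{\lambda_k}\le M. \tag{1}$$

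Our task is to bound $\sum_k n_k$.

**Groups.** Fix a set $O$ attaining $D^*$. Let $\pi(\omega)$ be a point of $O$ nearest to $\omega$, and put $e(\omega):=c(\omega,O)$. For a nonempty set $G\subset O$, called a *group*, define

$$\Omega_G:=\pi^{-1}(G),\qquad w(G):=P(\Omega_G)>0,\qquad E(G):=\int_{\Omega_G}e\,dP,$$

$$a(G):=\operatorname{diam}G+\frac{E(G)}{w(G)},\qquad b(G):=c(G,O\setminus G),$$

with $b(O)=\infty$. For $\omega\in\Omega_G$ and $o\in G$ we have $c(\omega,S)\ge c(G,S)-e(\omega)$ and $c(\omega,o)\le e(\omega)+\operatorname{diam}G$. Hence

$$\int_{\Omega_G}\bigl(c(\omega,S)-c(\omega,o)\bigr)\,dP\ \ge\ w(G)\bigl(c(G,S)-2a(G)\bigr). \tag{2}$$

Let $\mathcal G$ be the family of groups with $\operatorname{diam}G<b(G)$. Any two of its members are disjoint or nested. Indeed, points $x\in G\cap G'$, $y\in G\setminus G'$ and $z\in G'\setminus G$ would satisfy both $c(x,y)<c(x,z)$ and $c(x,z)<c(x,y)$. Consequently $\#\mathcal G\le2M$.

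A group is *separated* in phase $k$ if

$$16\operatorname{diam}G<c(G,R_k)\le b(G)/16 .$$

It is *isolated* in phase $k$ if, in addition, $16a(G)<c(G,R_k)$. Separated groups belong to $\mathcal G$. Distinct separated groups of the same phase are disjoint, because $G\subsetneq G'$ would give

$$b(G)\le\operatorname{diam}G'<c(G',R_k)\le c(G,R_k)<b(G).$$

The *background* $B_k$ consists of all $\omega$ such that $\pi(\omega)$ lies in no isolated group of phase $k$, or $e(\omega)\ge r_k(\omega)/2$. Its cost is $U_k:=\int_{B_k}r_k\,dP$.

**Lemma 2.** *(background)* $\ \sum_kU_k/\lambda_k=O(M)$.

*Proof.* We use nested nets and a standard count of their branchings (cf. [4]). For $\sigma=2^j$, $j\in\mathbb Z$, choose sets $\mathcal N_\sigma\subset O$ with $\mathcal N_{2\sigma}\subset\mathcal N_\sigma$, such that the points of $\mathcal N_\sigma$ are more than $\sigma$ apart and every point of $O$ is within $\sigma$ of $\mathcal N_\sigma$. They are obtained by starting from a single point at large scales and extending to a maximal set at each smaller scale.

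Call a pair $(v,\sigma)$ *crowded* if $v\in\mathcal N_\sigma$ and some other point of $\mathcal N_\sigma$, its partner, lies within $2^{15}\sigma$ of $v$. For fixed $\sigma$, the crowded points in $\mathcal N_{2^{16}\sigma}$ have distinct partners, and these lie outside $\mathcal N_{2^{16}\sigma}$. So there are at most $2(\#\mathcal N_\sigma-\#\mathcal N_{2^{16}\sigma})$ crowded pairs at scale $\sigma$. Summing over the scales gives at most $32M$ crowded pairs. Put

$$\mu(v,\sigma):=\sigma P(\mathbb B(v,2\sigma)).$$

Now fix $k$. The scenarios with $e(\omega)\ge2^{-10}r_k(\omega)$ contribute at most $2^{10}D^*$ to $U_k$. Let $\omega$ be any other scenario in $B_k$, and put $o=\pi(\omega)$ and $\rho=r_k(o)$. Then $o$ lies in no isolated group, and

$$\rho>0,\qquad r_k(\omega)\le2\rho,\qquad e(\omega)\le2^{-9}\rho .$$

*Case 1: no $o'\in O$ satisfies $\rho/128<c(o,o')\le32\rho$.* The group $G=O\cap\mathbb B(o,\rho/128)$ satisfies

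$$\operatorname{diam}G\le\rho/64,\qquad \tfrac{127}{128}\rho\le c(G,R_k)\le\rho,\qquad b(G)\ge31\rho .$$

It is therefore separated. As it is not isolated, $16E(G)/w(G)\ge\rho/2$, and so $r_k(\omega)\le64E(G)/w(G)$. Since separated groups are disjoint, the scenarios in Case 1 contribute at most $64D^*$.

*Case 2: such an $o'$ exists.* Let $\sigma$ be the power of two with $\rho/512<\sigma\le\rho/256$. Choose $v,v'\in\mathcal N_\sigma$ within $\sigma$ of $o,o'$, respectively. Then $v\ne v'$ and $c(v,v')\le32\rho+2\sigma\le2^{15}\sigma$, so $(v,\sigma)$ is crowded. Moreover, $\omega\in\mathbb B(v,2\sigma)$ and $r_k(\omega)\le2^{10}\sigma$. Since $r_k(v)\ge255\sigma$, adding $v$ to $R_k$ shortens the distance of every point of $\mathbb B(v,2\sigma)$ by more than $\sigma$. By (1), $\mu(v,\sigma)\le\lambda_k$.

Together, the two cases give

$$U_k\le(2^{10}+64)D^*+2^{10}\sum_{\substack{(v,\sigma)\text{ crowded}\\ \mu(v,\sigma)\le\lambda_k}}\mu(v,\sigma).$$

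Divide by $\lambda_k$ and sum over $k$. The first term yields $O(M)$ by (1). Each crowded pair yields at most $2^{11}$, because $\mu(v,\sigma)$ does not depend on $k$ and the $\lambda_k$ form a geometric sequence. □

Let $G$ be isolated in phase $k$, and write $\rho=c(G,R_k)$. A step $t$ of this phase *hits* $G$ if $c(o,u_t)<c(o,S_{t-1})$ for some $o\in G$. Since $r_k(o)\le2\rho$ for all $o\in G$, such a step satisfies

$$c(u_t,G)\le2\rho\le b(G)/8,\qquad r_k(u_t)\le4\rho . \tag{3}$$

Disjoint groups satisfy $c(G,G')\ge\max\{b(G),b(G')\}$. Hence, by (3), a step hits at most one isolated group.

Call the pair $(G,k)$ *active* if $G$ is isolated in phase $k$, is hit during this phase, and

$$w(G)\,c(G,R_k)\ge\lambda_k/8. \tag{4}$$

Let $A_k$ be the number of active pairs of phase $k$.

**Lemma 3.** *(length of a phase)* $\ n_k\le4U_k/\lambda_k+8D^*/\lambda_k+16A_k$.

*Proof.* During phase $k$ the error decreases by at least $n_k\lambda_k/2$. We bound the contributions to this decrease. The scenarios $\omega$ for which $\pi(\omega)$ lies in no isolated group contribute at most $U_k$.

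If an isolated group $G$ is not hit, the distances of its points to the selected set do not change. The distance of $\omega\in\Omega_G$ then decreases by at most $2e(\omega)$. All such groups together contribute at most $2D^*$.

An isolated group that is hit contributes at most

$$\int_{\Omega_G}r_k\,dP\le w(G)\bigl(\rho+a(G)\bigr)\le2w(G)\rho,\qquad\rho=c(G,R_k).$$

If the pair is not active, this is less than $\lambda_k/4$, and there are at most $n_k$ such groups. If it is active, (1) and (2) give $w(G)\rho/2\le\lambda_k$, so the contribution is at most $4\lambda_k$. Therefore

$$n_k\lambda_k/2\le U_k+2D^*+n_k\lambda_k/4+4\lambda_kA_k .\qquad\square$$

The main step is to count the active pairs.

**Lemma 4.** *(active pairs)* $\ \sum_kA_k=O(M\,\ell(M,d))$.

*Proof.* For each active pair $(G,k)$ fix a step $t$ of phase $k$ that hits $G$. Different pairs receive different steps. Write $w=w(G)$, $b=b(G)$ and

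$$\rho:=c(G,R_k),\qquad\rho':=c(G,S_t),\qquad L:=b/\rho\ge16 .$$

If $\rho'\le16a(G)$, then $G$ is not isolated in any later phase. There are at most $\#\mathcal G\le2M$ pairs of this kind. From now on we consider only pairs with $\rho'>16a(G)$.

*An exchange inequality.* Choose $o\in G$ with $c(o,u_t)<c(o,S_{t-1})$. Then $o\notin S_{t-1}$ and $c(o,u_t)=c(o,S_t)\le2\rho'$. Put

$$\Delta_t(\omega):=c(\omega,S_{t-1})-c(\omega,S_t),\qquad H:=\{\omega\notin\Omega_G:\Delta_t(\omega)>0\}.$$

Replace $u_t$ by $o$ in $S_t$. By (2), this lowers the cost of $\Omega_G$ by at least $w\rho'/2$. It raises the distance of any other scenario by at most $\min\{2\rho',\Delta_t(\omega)\}$. As $u_t$ was a best choice,

$$\frac{w\rho'}2\le\int_H\min\{2\rho',\Delta_t\}\,dP . \tag{5}$$

In particular $P(H)\ge w/4$. Hence $G\ne O$, and $L$ is finite.

*The scenarios in $H$.* Let $\omega\in H$ and $\beta:=c(\pi(\omega),G)\ge b$. Since $\beta\le e(\omega)+c(\omega,G)\le2c(\omega,G)$, we obtain from (3)

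$$r_k(\omega)\ge c(\omega,S_t)=c(\omega,u_t)\ge\beta/2-b/8\ge\beta/4\ge b/4 . \tag{6}$$

If $\pi(\omega)$ belongs to an isolated group $G'$, then

$$r_k(\pi(\omega))\le b(G')/8\le\beta/8\le r_k(\omega)/2,$$

and thus $e(\omega)\ge r_k(\omega)/2$. So $\omega\in B_k$ in every case. Furthermore, (3) gives $r_k(\omega)-c(\omega,u_t)\le r_k(u_t)\le4b/L$. With (6) we conclude that

$$H\subset B_k,\qquad r_k(\omega)-c(\omega,S_t)\le\frac{16}{L}\,r_k(\omega)\quad(\omega\in H). \tag{7}$$

*A bound on $L$.* By (4),

$$bP(H)\ge\frac{w\rho L}{4}\ge\frac{\lambda_kL}{32}. \tag{8}$$

On the other hand, (6) and (1) give $bP(H)\le4D(R_k)\le8M\lambda_k$.

For a second estimate, let $\tau=2^jb/4$ with $j\ge0$, and consider the set $\{\omega\in H:\tau\le c(\omega,u_t)<2\tau\}$. By (6), these sets cover $H$. Each can be split into at most $8^d$ parts $Y$ of diameter at most $\tau/2$. Since $r_k\ge\tau$ on $Y$, any $y\in Y$ satisfies $\lambda_k\ge\gamma(y\,|\,R_k)\ge P(Y)\tau/2$. Summing over the parts and over $j$ gives $bP(H)\le16\cdot8^d\lambda_k$. Inserting both estimates in (8), we get

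$$L\le L^*:=512\min\{M,8^d\}. \tag{9}$$

*Fast pairs.* Call the pair *fast* if $\rho'\le\rho L^{-1/2}$, and *slow* otherwise. After a fast pair, every later pair with the same group has a ratio of at least $b/\rho'\ge L^{3/2}$. Since $16\le L\le L^*$, each member of $\mathcal G$ occurs in $O(\log\log L^*)=O(\ell(M,d))$ fast pairs. So there are $O(M\ell(M,d))$ fast pairs.

*Slow pairs.* Fix $k$ and $j\ge4$. Let $\nu$ be the number of slow pairs of phase $k$ with $2^j\le L<2^{j+1}$. By (5) and (4), each of them satisfies

$$\int_H\Delta_t\,dP\ge\frac{\lambda_k}{16}\,2^{-(j+1)/2}.$$

For a fixed $\omega$, add the numbers $\Delta_t(\omega)$ over those of the $\nu$ pairs whose set $H$ contains $\omega$. They belong to distinct steps of phase $k$. If $t'$ is the last of these steps, the sum is at most $r_k(\omega)-c(\omega,S_{t'})$. By (7), it is therefore at most $16\cdot2^{-j}r_k(\omega)$, and it vanishes outside $B_k$. Integration gives

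$$\nu\,\frac{\lambda_k}{16}\,2^{-(j+1)/2}\le16\cdot2^{-j}U_k .$$

Thus $\nu=O(2^{-j/2}U_k/\lambda_k)$. Summing over $j$ and $k$ and using Lemma 2, we find that there are $O(M)$ slow pairs. □

*Proof of Theorem 1.* By Lemmas 2–4 and (1),

$$t_0:=1+\sum_kn_k\le CM\,\ell(M,d).$$

The definition of the phases gives $g_{t_0+1}\le D^*/M$. Hence $D(S_{t_0})\le2D^*$ by Lemma 1. The same lemma yields

$$D(S_t)-D^*\le(1-1/M)\bigl(D(S_{t-1})-D^*\bigr).$$

For $m\ge t_0+M\ln(1/\varepsilon)$ it follows that $D(S_m)-D^*\le\varepsilon D^*$. □

## 4. Lower bounds for forward selection

The factor $\ell$ in Theorem 1 is necessary even for the Euclidean norm, and even if an arbitrarily large ratio is accepted.

**Theorem 2.** *(lower bound)*
*There is an absolute constant $c_0>0$ such that, for all integers $M,s\ge1$ and every $A>1$, some discrete probability measure on Euclidean $\mathbb R^s$ satisfies*

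$$D(S_m)>A\,D_M^*\qquad\text{for all}\quad1\le m\le c_0M\,\ell(M,s).$$

We use unnormalized masses from now on, since scaling affects neither the algorithms nor the ratios. Two devices will be needed, both of which make the probabilities very unequal.

First, any list of scenarios, called *anchors*, can be forced to be selected at the start. Let $\Phi$ be the quotient of the largest and the smallest positive value of $c$. Give each anchor more than $\Phi$ times the total mass of the later anchors and the non-anchors. Then the first unselected anchor is always the unique best choice.

Second, certain scenarios, called *decoys*, receive a small mass $\eta\in(0,1)$. We compare gains at $\eta=0$. There are finitely many comparisons and all will be strict, so they persist for small $\eta>0$.

*Proof of Theorem 2.* For an integer $T\ge1$ we construct an instance with at most $4n$ non-decoys in which forward selection picks $nT$ decoys. Both $\log n$ and the dimension will be $O(8^T)$.

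*Parameters.* Put $\theta_0=2^{-10}$ and, for $1\le t\le T$,

$$\theta_t=\theta_{t-1}^8,\qquad K_t=\theta_{t-1}^{-2},\qquad L_t=100/\theta_{t-1}.$$

Since $K_\tau\theta_\tau=\theta_{\tau-1}^6$,

$$\sum_{\tau>t}K_\tau\theta_\tau\le2\theta_t^6\qquad(0\le t\le T). \tag{10}$$

Let $I=\prod_{t=1}^T\{1,\dots,K_t\}$ and $n=\#I$, so that $\log_2n\le3\cdot8^T$. A *$t$-line* is a set of $K_t$ indices that differ only in coordinate $t$. Each $t$-line will have $L_t$ scenarios called its *helpers*. There are at most $n$ lines, and $\sum_tnL_t/K_t\le n$ helpers.

By Hoeffding's inequality for random sign vectors, a space of dimension $\lceil64\ln k\rceil$ contains $k\ge2$ unit vectors with pairwise inner products at most $1/4$. In mutually orthogonal spaces choose:

- such a system $e_t(1),\dots,e_t(K_t)$ for each $t$;
- such a system of vectors $z$, one for each helper;
- orthonormal vectors $v_0,\dots,v_T,v_*$.

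The total dimension is $O(8^T)$.

*Scenarios.* For $i\in I$ put $i_0=1$ and $e(i)=\sum_{t=1}^Te_t(i_t)$. The *sites* of $i$ are the points

$$a_i=e(i)+\sum_{\tau=1}^T(i_\tau-1)\theta_\tau v_\tau,$$

$$x_{i,t}=e(i)+\sum_{1\le\tau<t}(i_\tau-1)\theta_\tau v_\tau+i_t\theta_tv_t\qquad(0\le t\le T).$$

The point $a_i$ has the mass $w_i=2-\sum_{t=1}^Ti_tK_t^{-2}\in[1,2]$. The points $x_{i,0}$ are anchors, and the points $x_{i,t}$ with $t\ge1$ are decoys. For a $t$-line $\Gamma$, the vector

$$y_\Gamma=e(i)-e_t(i_t)+\sum_{1\le\tau<t}(i_\tau-1)\theta_\tau v_\tau+v_t$$

does not depend on $i\in\Gamma$. The helpers of $\Gamma$ are placed at the points $y_\Gamma+2z$ and have mass $12/L_t$ each. A further anchor is placed at $y_\Gamma+\sqrt2\,v_*$. In all there are at most $4n$ non-decoys.

*Distances.* By (10),

$$\theta_t\le\|x_{i,t}-a_i\|\le\theta_t+2\theta_t^6 . \tag{11}$$

Every scenario that is not a site of $i$ has distance at least $1$ from $a_i$.

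Let $\varphi(h)=\sqrt{5+(1-h)^2}$. Then $\varphi(0)=\sqrt6$, and $1/3\le-\varphi'\le1/2$ on $[0,1/10]$. A helper of the $t$-line $\Gamma$ has the following distances:

- at least $\sqrt6$ to all other helpers, to all anchors, and to the sites of indices outside $\Gamma$;
- exactly $\sqrt6$ to the anchor of $\Gamma$;
- at least $\varphi(h)$ to any site with $v_t$-coordinate $h$;
- exactly $\varphi(i_t\theta_t)$ to $x_{i,t}$ for $i\in\Gamma$.

*The run.* We say that the algorithm is in *round $t$* if some $x_{i,t}$ is unselected and the selected set consists of:

- all anchors and all $x_{i,\tau}$ with $\tau<t$;
- on each $t$-line, an initial segment of the points $x_{i,t}$, ordered by $i_t$;
- possibly some helpers of $\tau$-lines with $\tau<t$.

After the anchors have been selected, it is in round $1$. We claim that in round $t$ it next selects either a helper of a $\tau$-line with $\tau<t$, or the first unselected $x_{i,t}$ of some $t$-line.

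In round $t$, the helpers of $\tau$-lines with $\tau<t$ are within $\varphi(K_\tau\theta_\tau)$ of the selected set, so no site improves them. The helpers of a $t$-line whose segment has length $j$ are at distance $\varphi(j\theta_t)$. Those of $\tau$-lines with $\tau>t$ are at distance $\sqrt6$.

A site of $i$ can improve only $a_i$ and the helpers of lines through $i$. From the $\tau$-line through $i$ it gains at most $6K_\tau\theta_\tau$. By (10), its gain from all lines with $\tau>t$ is at most $12\theta_t^6$, and from all lines with $\tau\ge t$ at most $12\theta_{t-1}^6$.

Let $x_{i,t}$ be the first unselected point of its $t$-line. The current distance of $a_i$ is $\rho_i=\|x_{i,t-1}-a_i\|$. The gain of $x_{i,t}$ is at least

$$w_i(\rho_i-\theta_t-2\theta_t^6)+4\theta_t\ \ge\ w_i\rho_i+\theta_t\ >\ w_i\theta_{t-1}\ \ge\ \theta_{t-1}. \tag{12}$$

We compare this with the competing candidates.

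(a) Every other unselected site of $i$ has $v_t$-coordinate $(i_t-1)\theta_t$ and gains nothing from the $t$-line. Its gain is at most $w_i\rho_i+12\theta_t^6$.

(b) A later index $i'$ on the same line has $w_{i'}\le w_i-\theta_{t-1}^4$. Its sites gain at most

$$(w_i-\theta_{t-1}^4)(\theta_{t-1}+2\theta_{t-1}^6)+12\theta_{t-1}^6<w_i\theta_{t-1}.$$

(c) If $x_{i',t}$ is already selected, a site of $i'$ gains nothing from its $t$-line. Its gain is at most $2(\theta_t+2\theta_t^6)+12\theta_t^6<\theta_{t-1}$.

(d) A helper of a $\tau$-line with $\tau\ge t$ improves only itself and gains at most $12\sqrt6/L_t<\theta_{t-1}$.

In each case the gain is strictly less than that of $x_{i,t}$, by (12). Applying (a) and (b) to every incomplete $t$-line covers all remaining sites, and the claim follows. Thus all $nT$ decoys are selected before any $a_i$. Until then the error is at least $\theta_T$.

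*Conclusion.* Choose an absolute constant $C_1$ such that both the dimension and $\log_2(4n)$ are at most $C_18^T$. Suppose first that $\min\{s,\log_2M\}\ge8C_1$. Take the largest $T$ with $C_18^T\le\min\{s,\log_2M\}$. Then $\ell(M,s)=O(T)$.

Place $q=\lfloor M/(4n)\rfloor$ translates of the instance far apart in $\mathbb R^s$, and force all their anchors to be selected first. Afterwards the copies do not interact, and the claim applies within each copy. For $m<qnT$ the error is therefore at least $\theta_T$. On the other hand, there are at most $M$ non-decoys, so $D_M^*\to0$ as $\eta\to0$. Since $qnT\ge MT/8$, the assertion follows for small $c_0$.

If $\min\{s,\log_2M\}<8C_1$, then $\ell(M,s)$ is bounded, and for small $c_0$ only values $m<M$ are concerned. In this case take $M$ points of unit mass and one point of mass $\eta$. □

The assumption that $c$ is a metric cannot be dropped from Theorem 1.

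*Example 1.* (squared distances)
For $c(\omega,\tilde\omega)=\|\omega-\tilde\omega\|^2$ and $M=3n+1$, the ratio $D(S_m)/D_M^*$ is unbounded even for $m=n^2$.

To see this, take orthonormal vectors $e_1,\dots,e_n,v_0,\dots,v_n$. Choose positive numbers $\theta_0,\mu_1,\theta_1,\dots,\mu_n,\theta_n$ in this order, each sufficiently small in terms of $n$ and its predecessors. Put $x_{i,t}=e_i+i\theta_tv_t$. The anchors are $v_0$ and the $x_{i,0}$, and the other $x_{i,t}$ are decoys. The point $e_i$ has mass $8^{-i}$, and $v_t$ has mass $\mu_t$ for $t\ge1$. After the anchors, the order of selection is

$$x_{1,1},\dots,x_{n,1},\,v_1,\ x_{1,2},\dots,x_{n,2},\,v_2,\ \dots$$

Indeed, when $x_{i,t}$ is due, the points $e_j$ with $j\ge i$ have the costs $8^{-j}j^2\theta_{t-1}^2$, which strictly decrease in $j$. All other costs are $O(\mu_t)$, where constants may now depend on $n$. So the next choice is $e_i$ or some $x_{i,\tau}$ with $\tau\ge t$. Among these, only $x_{i,t}$ improves $v_t$, with a gain of at least $\mu_t\theta_t$. Their remaining gains differ by $O(\theta_t^2)$, so $x_{i,t}$ wins.

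After $x_{n,t}$, the point $v_t$ has cost at least $\mu_t$, no other unselected point improves it, and all other costs are $O(\theta_t^2)$. Hence $v_t$ comes next. Thus no $e_i$ is selected within $n^2$ steps, while $D_{3n+1}^*\to0$ as $\eta\to0$.

## 5. Backward reduction

For the backward methods, no number of retained scenarios depending only on $M$ yields a bounded ratio. This is so already for $M=1$. The examples are finite metric spaces, which can be realized isometrically in $\mathbb R^N$ with the maximum norm.

**Theorem 3.** *(backward reduction)*
*For all integers $m,h\ge1$ there is a metric instance with $N=m2^h$ scenarios on which every run of Algorithm 2 returns a set $S$ of $m$ scenarios with*

$$D(S)\ge\frac1{16}\Bigl(\frac43\Bigr)^hD_1^*=\frac1{16}\Bigl(\frac Nm\Bigr)^{\log_2(4/3)}D_1^* .$$

*Proof.* A binomial tree of order $j$ has a root whose children are the roots of binomial trees of orders $0,\dots,j-1$. Take $m$ trees of order $h$. Each has $\binom hk$ vertices at depth $k$, and we give these the mass $1+2^{-k}$.

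Assign the radius $r=1$ to the roots. To the child of order $j$ of a vertex $v$ assign the radius $(1/2-j\eta)r_v$, where $\eta>0$ is small. Call two vertices *related* if one is an ancestor of the other. For distinct vertices put

$$c(u,v)=\begin{cases}|r_u-r_v|&\text{if $u,v$ are related,}\\ r_u+r_v&\text{otherwise.}\end{cases}$$

The triangle inequality is immediate except for a path between unrelated $u,v$ through a common ancestor $z$. There it follows from $r_z\ge2\max\{r_u,r_v\}$.

We show by induction that only non-roots without remaining children are deleted, and that their mass passes to their parents.

Suppose that $v$ has remaining children, and let $u$ be the one of least order $j$. For small $\eta$, $u$ is the unique nearest neighbour of $v$. The vertex $v$ has already absorbed its subtrees of orders $0,\dots,j-1$. Together with $v$, these form a copy of the subtree of $u$, one level higher. So $v$ currently has more mass than $u$, and hence a larger key. A block containing $v$ would also contain $u$, which is not allowed.

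A non-root $v$ without remaining children has its parent as unique nearest neighbour. Indeed, as $\eta\to0$ their distance tends to $r_v$, whereas unrelated vertices are at distance at least $r_v+\min_ur_u$.

Finally, a root without remaining children has a larger key than every non-root. It cannot belong to a block, since at least $m$ scenarios must be left.

The algorithm therefore ends with the roots. Every other vertex has distance at least $1/2$ from them, so $D(S)\ge m2^h/4$. Keeping only a vertex of least radius gives

$$D_1^*\le\sum_v2\cdot2r_v\le4m\sum_k\binom hk2^{-k}=4m(3/2)^h .\qquad\square$$

The next construction starts from the idea in [2] of a tree whose levels lie at increasing distances from a good median and are deleted one after another. In [2] the upper levels survive because of their own mass, which forces growing degrees. Here they are protected by auxiliary scenarios that are reused periodically, so that a constant degree suffices.

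**Theorem 4.** *(simultaneous backward reduction)*
*For all integers $m\ge1$ and $h\ge2$ there is a metric instance with $N\le m\,128^h$ equiprobable scenarios on which every run of Algorithm 3 returns a set $S$ of $m$ scenarios with*

$$D(S)\ge\frac h7\,D_1^* .$$

*Proof.* We first allow unequal masses. Let $K=64$. Take $m$ complete $K$-ary trees with the leaves at level $1$ and the roots at level $h$. A vertex of level $i$ has mass $2$ and radius $r=i$. It is *linked* to all its ancestors.

For each leaf, each period $t\in\{1,\dots,h\}$ and each residue class modulo $t$, add a *client* of mass $2^{-t}$ and radius $t$. Link it to those vertices on the path from its leaf to the root, ends included, whose level lies in the residue class. Link it also to that root. Links are symmetric. For distinct points put

$$c(u,v)=\begin{cases}\max\{r_u,r_v\}&\text{if $u,v$ are linked,}\\ r_u+r_v&\text{otherwise.}\end{cases}$$

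This is a metric, since $c(u,z)+c(z,v)\ge r_u+r_v$ for any third point $z$.

The clients are deleted first. Indeed, while all vertices remain, deleting a vertex costs at least $2$. Deleting a client costs at most $2^{-t}(t+1)\le1$, because every other client is at least as close to a leaf as to this one.

Now suppose that the remaining set consists of all vertices above some level $i<h$ and a nonempty part of level $i$. We show that a vertex of level $i$ is deleted next.

Every client of period $t$ is within $i+t$ of a linked vertex above level $i$. Every vertex of level at most $i$ is within $i+1$ of its ancestor of level $i+1$. Hence deleting a vertex $v$ of level $i$ affects only $v$ and the points linked to it:

- the $K^{i-1}$ linked clients of each period $t$ move by at most $t$;
- the descendants, at most $2K^{i-1}$ in number, move by at most $1$;
- $v$ itself moves by at most $i+1$.

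Here a point *moves* by the increase in its distance to the remaining set. The deletion therefore costs at most

$$K^{i-1}\sum_{t\ge1}t2^{-t}+4K^{i-1}+2(i+1)\le10K^{i-1}.$$

Next let $v$ have level $j>i$, and put $t=j-i+1$. Consider the $K^{j-1}$ clients of period $t$ and residue $j$ that belong to the leaves below $v$. Their distance to $v$ is $j$. All other remaining vertices linked to them lie above level $j$, because $j-t<i$. Unlinked remaining vertices are at distance at least $t+i=j+1$. So deleting $v$ costs at least

$$K^{j-1}2^{-t}=\tfrac12K^{i-1}(K/2)^{j-i}\ge16K^{i-1}.$$

The levels are thus deleted in increasing order, and $S$ consists of the roots. The leaves alone give $D(S)\ge2hmK^{h-1}$. Keeping a single leaf gives

$$D_1^*\le mK^{h-1}\Bigl(2\sum_{i\ge1}(i+1)K^{1-i}+\sum_{t\ge1}t(t+1)2^{-t}\Bigr)\le13\,mK^{h-1}.$$

The ratio is at least $2h/13>h/7$.

Finally, all masses are multiples of $2^{-h}$, and their sum is at most $5mK^{h-1}$. Replace each point by copies of mass $2^{-h}$ at a small mutual distance $\eta$. This gives at most $m\,128^h$ equiprobable scenarios. The algorithm first deletes all but one copy of each point. Afterwards the strict comparisons above remain valid if $\eta$ is small enough. □

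Theorem 4 with $m=1$ and the upper bound of [2] show that the worst-case ratio of reverse greedy on $N$ equiprobable points of a metric space is $\Theta(\log N)$.
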